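# On the sample size for two-stage fractional set cover: a proof by counting vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Nemirovski and Shapiro on the sample average approximation (SAA) of two-stage fractional set cover. Suppose there are $m$ sets and $n$ elements, first-stage weights are positive, and second-stage weights are nonnegative and at most $\lambda\ge1$ times as large. We show that $\frac12\lambda^2(1+2/\kappa)^2[mn\log 8+\log(1/\alpha)]$ samples make every optimal SAA solution optimal within a factor $1+\kappa$, with probability at least $1-\alpha$. This implies their estimate for all $0<\kappa\le\max\{1,mn\lambda/2\}$; their formula fails if $\kappa$ is unrestricted. The proof applies Hoeffding's inequality once and takes a union bound over vertices of the linear program.

## 1 Introduction

The subject of this note is the linear program

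$$
\begin{aligned}
\operatorname*{Min}_{x\ge0,\ r_A\ge0}\quad & w^I\cdot x+\sum_{A\in\mathfrak A}p_A\,w^{II}\cdot r_A\\
\text{s.t.}\quad & \big(M(x+r_A)\big)_e\ge1,\qquad e\in A,\ A\in\mathfrak A .
\end{aligned}\tag{1}
$$

The $n\times m$ matrix $M$ is the incidence matrix of a family $\mathfrak S$ of $m\ge1$ subsets of a set $U$ with $n\ge1$ elements. A scenario $A\in\mathfrak A$ is any subset of $\bigcup_{S\in\mathfrak S}S$, and it occurs with probability $p_A$. To cover it, one buys amounts $x\in\mathbb R^m$ of the sets in advance, at prices $w^I_S>0$, and amounts $r_A\in\mathbb R^m$ after seeing $A$, at prices $w^{II}_S\ge0$. Put $\lambda:=\max\{1,\max_S w^{II}_S/w^I_S\}$, and write $\mathsf{Opt}$ for the value of (1).

The cost of completing a first-stage decision $x\ge0$ in scenario $A$ is

$$
F_A(x):=\min\big\{w^{II}\cdot r:\ r\ge0,\ \ (M(x+r))_e\ge1\ \text{ for } e\in A\big\}.
$$

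This function is finite and nonnegative. It is convex because the feasible pairs $(x,r)$ form a convex set. Given independent draws $A_1,\dots,A_N$ from $(p_A)$, define

$$
f(x):=w^I\cdot x+\sum_{A\in\mathfrak A}p_AF_A(x),\qquad
\hat f(x):=w^I\cdot x+\frac1N\sum_{i=1}^NF_{A_i}(x). \tag{2}
$$

Then $\mathsf{Opt}=\min_{x\ge0}f(x)$, and the SAA method minimizes $\hat f$ over $x\ge0$ in place of $f$.

Shmoys and Swamy [10] gave an ellipsoid-based approximation scheme for (1). Nemirovski and Shapiro [6, Theorem 1] proved that, with probability at least $1-\alpha$, every minimizer $\hat x$ of $\hat f$ satisfies $f(\hat x)\le(1+\kappa)\mathsf{Opt}$ once

$$
N\ge O(1)\,m^2n^4\lambda^6\kappa^{-2}\big[m\log(mn\lambda/\kappa)+\log(1/\alpha)\big]. \tag{3}
$$

Formula (3) tacitly requires an upper bound on the relative error $\kappa$, as the closing remark shows. We derive it for $0<\kappa\le\max\{1,mn\lambda/2\}$ from an estimate valid for every $\kappa>0$.

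The obstacle is that the weights, and the costs of rare scenarios, can be arbitrarily large compared with $\mathsf{Opt}$. Earlier proofs handle it in three ways.

- In [6], an exchange argument removes the expensive sets, a concentration bound transfers this removal to the sample, and $\mathsf{Opt}$ is bounded below. A Lipschitz estimate then allows a general SAA theorem, based on covering numbers, to be applied.
- Swamy and Shmoys [11] compare subgradients of $f$ and $\hat f$ on a grid, and show that close subgradients force near-optimality.
- Charikar, Chekuri and Pál [1], whose argument is the closest to ours, split the scenarios into cheap and expensive ones and estimate the two parts separately. This treats finite decision sets, and continuous ones must then be discretized. Linhares and Swamy [5, footnote 8] point out that this step needs repair, since it presupposes that the SAA search is confined to first-stage costs comparable with $\mathsf{Opt}$.

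Convexity can also be used to confine the search, as in [7], but a covering argument is then still needed.

The proof below has no pruning, splitting, confinement or discretization. Section 2 shows that a fixed poor decision rarely looks optimal in the sample, with a bound that does not depend on how expensive the decision is. Section 3 shows that only $8^{mn}$ decisions need testing.

The ingredients have precedents. Comparing $F_A(x)$ with $F_A(0)$ comes from [1], where it serves for the expensive scenarios. A union bound over cost differences is the method of Kleywegt, Shapiro and Homem-de-Mello [4]. Polyhedral structure is used to reduce SAA analysis to finitely many tests in [9]. Chen and Luedtke [2, Section 3] study the feasibility of SAA solutions by counting basic solutions, each determined by a few scenarios, and Lemma 1 is a count of that kind. It uses the fixed matrix $M$, so the present proof does not cover the broader problem classes of [1, 11].

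## 2 Sample size estimates for a fixed decision

We use Hoeffding's inequality [3] in the following form. If $Z_1,\dots,Z_N$ are independent, have mean $\mu>0$, and take values in an interval of length $\ell>0$, then $\mathsf{Prob}\{\sum_iZ_i\le0\}\le\exp(-2N\mu^2/\ell^2)$.

For every scenario $A$ and every $x\ge0$,

$$
0\le F_A(0)-F_A(x)\le w^{II}\cdot x\le\lambda f(x). \tag{4}
$$

The first inequality holds because any completion of the decision $0$ also completes $x$. The second holds because $x+r$ completes $0$ whenever $r$ completes $x$. The third follows from $w^{II}\le\lambda w^I$ and $w^I\cdot x\le f(x)$.

Fix $\kappa>0$ and a minimizer $x^*$ of $f$. Call $x\ge0$ *bad* if $f(x)>(1+\kappa)\mathsf{Opt}$. For a fixed bad $x$, the difference $\hat f(x)-\hat f(x^*)$ is the average of the independent variables

$$
Z_i:=w^I\cdot(x-x^*)+F_{A_i}(x)-F_{A_i}(x^*),
$$

whose mean is $\mu=f(x)-\mathsf{Opt}>0$. Applying (4) to $x$ and to $x^*$ gives

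$$
-\lambda f(x)\le F_A(x)-F_A(x^*)\le\lambda\,\mathsf{Opt}.
$$

Thus the $Z_i$ lie in an interval of length $\ell=\lambda(f(x)+\mathsf{Opt})$. Since $x$ is bad,

$$
\frac\mu\ell=\frac{f(x)-\mathsf{Opt}}{\lambda\,(f(x)+\mathsf{Opt})}\ge\frac{\kappa}{\lambda(2+\kappa)} .
$$

An expensive decision may therefore fluctuate widely, but its mean disadvantage is proportionally large. Hoeffding's inequality yields

$$
\mathsf{Prob}\{x\text{ minimizes }\hat f\}\le\mathsf{Prob}\{\hat f(x)\le\hat f(x^*)\}\le\exp\Big(-\frac{2N\kappa^2}{\lambda^2(2+\kappa)^2}\Big)
\quad\text{for each bad }x. \tag{5}
$$

## 3 Sample size estimates for all optimal solutions

**Theorem 1** *In problem (1), with $w^I>0$ and $w^{II}\ge0$, let $\kappa>0$, $\alpha\in(0,1)$ and*

$$
N\ge\frac{\lambda^2(2+\kappa)^2}{2\kappa^2}\big[mn\log8+\log(1/\alpha)\big]. \tag{6}
$$

*Then, with probability at least $1-\alpha$, every minimizer $\hat x$ of $\hat f$ over $x\ge0$ satisfies $f(\hat x)\le(1+\kappa)\mathsf{Opt}$. If $\kappa\le\max\{1,mn\lambda/2\}$, the same conclusion holds with (6) replaced by (3), taking $O(1)=10$.*

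For $\kappa\le1$, estimate (6) is of order $\lambda^2\kappa^{-2}[mn+\log(1/\alpha)]$, which lowers the powers of $m$, $n$ and $\lambda$ in (3).

Let $P$ be the feasible polyhedron of (1), and let $V\subset\mathbb R^m$ be the set of $x$-parts of its vertices. Neither depends on the weights, the probabilities or the sample.

**Lemma 1** *The set $V$ has at most $8^{mn}$ points.*

**Proof.** A vertex $(\bar x,(\bar r_A))$ of $P$ is the only solution of its active constraints, read as equations. The active constraints of the form $x_S=0$ define a coordinate subspace $K\subset\mathbb R^m$, for which there are $2^m$ possibilities. The active constraints involving a given $r_A$ have the form

$$
\big(M(x+r_A)\big)_e=1\quad(e\in I),\qquad r_{A,S}=0\quad(S\in J), \tag{7}
$$

with $I\subset U$ and $J\subset\mathfrak S$. Let $L_A$ be the affine subspace of those $x\in\mathbb R^m$ for which (7) has a solution $r_A\in\mathbb R^m$. It is determined by $(I,J)$, so all the $L_A$ come from one list of at most $2^{m+n}$ subspaces. Different scenarios share no variables other than $x$. Hence

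$$
K\cap L=\{\bar x\},\qquad\text{where } L:=\bigcap_{A\in\mathfrak A}L_A .
$$

System (7) involves $x$ only through $Mx$. So $L$ contains $\bar x+\ker M$ and has codimension at most $d:=\min\{m,n\}$. When the $L_A$ are intersected one at a time, each one that changes the intersection raises its codimension. Thus $d$ of them, with repetitions allowed, already cut out $L$. The point $\bar x$ is therefore determined by $K$ and $d$ members of the list, and

$$
|V|\le2^{m+d(m+n)}\le2^{3mn}.\qquad∎
$$

**Proof of Theorem 1.** Assume (6). By (5), Lemma 1 and the union bound, the probability that some bad point of $V$ minimizes $\hat f$ is at most

$$
8^{mn}\exp\Big(-\frac{2N\kappa^2}{\lambda^2(2+\kappa)^2}\Big)\le\alpha .
$$

Take a sample for which this does not happen, and let $\hat x$ minimize $\hat f$. Together with optimal completions in all scenarios, $\hat x$ solves the linear program (1) with each $p_A$ replaced by its sample frequency.

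By the decomposition theorem for polyhedra [8, Chapter 8], every point of a polyhedron in the nonnegative orthant is a convex combination of vertices plus a nonnegative vector. Decompose our solution in this way. All objective coefficients are nonnegative, so the vertices used are optimal too, and the added vector has cost zero. Its $x$-part then vanishes, because $w^I>0$. Hence $\hat x$ is a convex combination of points of $V$ that minimize $\hat f$. None of these is bad and $f$ is convex, so $f(\hat x)\le(1+\kappa)\mathsf{Opt}$.

It remains to compare the two sample sizes. If $\kappa\le mn\lambda/2$, then $2+\kappa\le\frac52mn\lambda$ and $\log8\le3\log(mn\lambda/\kappa)$. The right side of (6) is then at most

$$
10\,m^2n^3\lambda^4\kappa^{-2}\big[m\log(mn\lambda/\kappa)+\log(1/\alpha)\big],
$$

so (3) implies (6). If $mn\lambda/2<\kappa\le1$, then $m=n=1$. In that case $V\subset\{0,1\}$ contains a minimizer of $f$, so the union bound has at most one term. It suffices that $N\ge\frac92\lambda^2\kappa^{-2}\log(1/\alpha)$, which again follows from (3). ∎

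**Remark.** The theorem in [6] is printed for all $\kappa>0$, but (3) fails for large $\kappa$, whatever the constant. Take

$$
U=\{1,2\},\quad \mathfrak S=\{\{1\},\{2\}\},\quad \delta=10^{-4},\quad w^I=(1,\delta),\quad w^{II}=2w^I,
$$

with $p_{\{1,2\}}=\delta$ and $p_{\{2\}}=1-\delta$. Then $m=n=\lambda=2$ and $\mathsf{Opt}\le f(0,1)=3\delta$. For $\kappa=1000$ and $\alpha=(8/1000)^2$, the bracket in (3) vanishes, so $N=1$ is allowed. With probability $\delta>\alpha$ the sample is $\{1,2\}$. The SAA solution is then $(1,1)$, whose true cost $1+\delta$ exceeds $(1+\kappa)\mathsf{Opt}$.
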